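# Forced quadratic systems can be unidentifiable at any fixed sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables estimators for nonlinear differential equations have error bounds that vanish only as the sampling period $h$ tends to zero. We show that this is unavoidable, even for quadratic dynamics. We construct one quadratic plant with an additive input and a single unknown constant force. For each $h\le 1/2$, a known smooth periodic input and suitable random initial states give an infinite record of the whole state the same law for an interval of values of the force. The measurement noise is independent, bounded and centered, with known covariance; its higher moments depend on the state. Under known i.i.d. Gaussian noise, another input rules out every polynomial minimax rate. Both inputs depend on $h$ and have small components faster than the sampling rate. Conversely, for small $h$ and persistently excited polynomial systems with bounded trajectories and coefficient sums, we give an estimator with $L^p$ error $O(n^{-1/2}+e^{-c/h})$ under independent centered subgaussian noise, uniformly in the state dimension. When the dimension is unrestricted, the exponent is optimal up to a factor $\log(1/h)$.

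## 1. Introduction

A long record is the usual remedy for a noisy sensor. For linear dynamics the remedy works. Measurement noise biases least squares, but instrumental variables (IV) remove the bias without a noise model, and the error decays like $n^{-1/2}$ at a fixed sampling period $h$ (Söderström, 2018). Equation discovery methods fit polynomial dictionaries to the same kind of data (Brunton et al., 2016), and one would like the same guarantee for them.

Kuang and Lin (2025b) carry IV over to nonlinear models by building instruments from interleaved samples. They treat the trajectory as deterministic and ask only that the noise be independent, centered and subgaussian. For a first-order equation whose solution has $\beta$ bounded derivatives, their $L^p$ error bound is of order
$$h^{(\beta-1)/(2\beta+1)}+\big(nh^{2\beta/(2\beta+1)}\big)^{-1/2}.$$
The first term survives as $n\to\infty$. Other guarantees for fitting differential equations to noisy samples also send $h$ to zero (Gugushvili and Klaassen, 2012; Messenger and Bortz, 2022; Kuang and Lin, 2025a; Islam et al., 2026).

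Guarantees at a fixed period assume more, such as exact state measurements (Musavi et al., 2026) or a likelihood with a specified invariant measure (McGoff et al., 2015). On the negative side, chaos can prevent recovery of the state (Lalley, 1999) and can make least squares inconsistent (McGoff and Nobel, 2020). Neither fact says that the parameter is lost. For a polynomial model one might expect that a better instrument, or knowledge of the noise variance, would remove the remaining bias.

We show that no method can do so in general once quadratic terms and a known forcing are allowed.

### Contributions

We construct a forced quadratic plant whose parameter is unidentifiable under state-dependent white noise of known covariance (Theorem 1). Under known Gaussian noise it admits no polynomial minimax rate (Theorem 2). The plant is fixed, while the input is chosen for the given $h$ and also acts between samples.

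We then give an estimator for polynomial systems satisfying Assumptions 1–3, with error $n^{-1/2}+e^{-c/h}$ for small $h$ (Theorem 3). Over this class, with unrestricted state dimension, the sampling rate needed for a root-$n$ error is $\log n$, up to a factor $\log\log n$ (Theorem 4).

### Outline

Section 3 sets up the problem. Sections 4 and 5 describe the plant and the estimator. The proofs are in the appendices.

## 2. Notation and conventions

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. For a power series $g=\sum_\alpha g_\alpha x^\alpha$, let
$$|g|_\rho=\sum_\alpha|g_\alpha|\rho^{|\alpha|}.$$
This norm is submultiplicative. The $j$-fold iterated logarithm is $\log^{(j)}$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

Positive constants $c,C$ may differ between occurrences. They do not depend on $n$. They do not depend on $h$ either, except in Theorem 2, its proof, and Lemma 2(b).

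## 3. Problem statement

The state $x(t)\in\mathbb R^d$ and the data satisfy
$$\dot x=f(t,x)+\phi(t,x)\theta,\qquad z_i=x_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i=x(t_i)$, $t_i=ih$ and $T=nh$. The drift $f$ and the $d\times d_\theta$ feature matrix $\phi$ are known. The parameter, the initial state and the noise laws are unknown.

**Assumption 1.** The entries of $f$ and $\phi$ are polynomials in $x$ of degree at most $D$, with $C^1$ coefficients. At every time,
$$\max_l\big(|f_l|_1+|\partial_tf_l|_1\big)\le B,\qquad\sum_{l,j}\big(|\phi_{lj}|_1+|\partial_t\phi_{lj}|_1\big)\le B.$$

**Assumption 2.** We have $T\ge1$, $\|\theta\|\le B$ and $\|x(t)\|_\infty\le B$ on $[0,T]$. The trajectory is persistently exciting:
$$\Gamma=\frac1T\int_0^T\phi(t,x(t))^\top\phi(t,x(t))\,dt\succeq\kappa\,\mathrm{Id},\qquad\kappa>0.$$

**Assumption 3.** The vectors $\epsilon_i$ are independent and centered. Each coordinate has subgaussian norm at most $B$.

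**Problem.** Can $\theta$ be estimated consistently as $n\to\infty$ with $h$ fixed? If not, how small must $h$ be for the error to be of order $n^{-1/2}$?

## 4. Design of the plant

The plant has 19 complex coordinates, called *registers*:

- four data registers $R_j$, indexed modulo 4;
- three ladder registers $S_j$, indexed modulo 3;
- five work registers $V_1,V_2,V_3,U_1,U_2$ and an output $Y$;
- a *slow* and a *fast* multiplier, each a triple $(P,P',Z)$.

Collect their real and imaginary parts in $\xi\in\mathbb R^{38}$. Let $Q(\xi)$ contribute $PP'$ to $\dot Z$ in each multiplier, and nothing else. Let $e$ be the direction of $\operatorname{Re}Y$. The plant is
$$\dot\xi=A\xi+Q(\xi)+\theta e,\qquad\dot A=u(t),\qquad A(0)=0.\tag{2}$$
Its state is $x=(\xi,A)\in\mathbb R^{38+38^2}$. It is a fixed quadratic vector field plus a known input and an unknown constant force. Since $\phi=e$, the excitation level is $\kappa=1$ at every instant.

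An input is *$s$-regular* if it is $C^\infty$ and its entries and their first $s$ derivatives are bounded by one.

**Definition (sensor of order $J$).** A reading of $y\in[-1,1]$ equals $\pm2$ with probability $(1\pm y)^2/8$, and $0$ with probability $(3-y^2)/4$. The sensor reports the mean of $J$ independent readings, independently for every coordinate and sample.

A reading is a quantizer with triangular dither (Wannamaker et al., 2000). It has mean $y$ and variance one. Along any fixed trajectory in the unit cube, the sensor noise is therefore independent and centered, with covariance $\mathrm{Id}/J$ and coordinates bounded by 3.

**Theorem 1 (no consistency).** Fix integers $s,J\ge1$. For every $h\le1/2$ there are a periodic $s$-regular input, a number
$$\delta\ge\exp\big(-Ch^{-2}\log^2(1/h)\big),\qquad C=C(s,J),$$
and, for each $\theta\in[-\delta,\delta]$, a distribution of initial states of (2), such that:

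1. the trajectories stay in $[-1,1]^d$ for all $t\ge0$;
2. under the sensor of order $J$, the law of $(z_i)_{i\ge1}$ does not depend on $\theta$.

Hence, for every $n$, every estimator errs by at least $\delta$ with probability at least $1/2$ on one of these trajectories. No sequence of estimators is consistent on all of them.

**Theorem 2 (no polynomial rate).** Fix $s\ge1$, $h\le1/2$ and $\sigma>0$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2\mathrm{Id})$. There is an $s$-regular input for which the following holds for infinitely many $n$. For every estimator, some trajectory of (2) with $|\theta|\le1$ stays in $[-1,1]^d$ on $[0,nh]$ and satisfies
$$\mathbb P\Big(|\hat\theta-\theta|\ge n^{-C\log^{(4)}n/\log^{(3)}n}\Big)\ge\frac13,\qquad C=C(s,h,\sigma).$$
If the input may depend on $n$, this holds for all large $n$.

Both theorems come from programming the plant through $A(t)$.

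### 4.1 Gates

Call $A$ *admissible* if it is $(s+1)$-regular, so that $u=\dot A$ is $s$-regular. A *letter* is a data, ladder or work register, or its conjugate. A *gate* is one of the operations
$$W\leftarrow2^{\pm1}W,\qquad W\mathrel{+}=b\zeta,\qquad W\mathrel{+}=b\zeta\zeta',$$
where $b$ is real and the letters $\zeta,\zeta'$ do not involve the target $W$. A register is *empty* if it is zero.

**Lemma 1 (gates).** There are constants $\Delta_0,C_0\ge2$, depending on $s$, such that an admissible $A$ supported inside an interval of length $\Delta$ can perform:

- any gate with $|b|\le1$, if $\Delta\ge\Delta_0$ (a *slow* gate);
- any additive gate with $|b|\le\Delta^{C_0}$, if $\Delta\le1/2$ (a *fast* gate).

An additive gate moves its target along the segment from the old value to the new one. A product gate uses the corresponding multiplier, which starts and ends empty. In between, it holds $\zeta$, $\zeta'$ and $\zeta\zeta'$ times factors in $[-1,1]$ that depend only on time.

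**Lemma 2 (monomials).** Consider an interval of length $\tau\le1$, on which the letters below are constant, have modulus at most one, and do not involve $W$. Fast gates can perform $W\mathrel{+}=\lambda\Pi$, for real $\lambda$, in these cases:

(a) $\Pi$ is a product of $\nu\ge2$ letters and $|\lambda|\le(\tau/\nu)^{C\nu}$, with $C=C(s)$;

(b) $\Pi=\zeta_1\zeta^\nu$ or $\zeta_1\zeta_2\zeta^\nu$, $\nu$ is large, and $|\lambda|\le\exp(-C\nu\log^{(3)}\nu)$, with $C=C(s,\tau)$.

Case (a) borrows $V_1,V_2,V_3$, and case (b) also borrows $U_1,U_2$. Borrowed registers must be distinct from the target and the letters. They start and end empty, and keep modulus at most one.

### 4.2 The program

Let $F_0=F_1=1$ and $F_{j+1}=F_j+F_{j-1}$. Choose an integer $N\ge3$ and a Fibonacci number $F=F_r\ge2$, and put $M=NF$. For $\gamma\in[0,\pi]$, consider angles satisfying
$$a_{k+1}-(M-1)a_k+a_{k-1}=\gamma\quad\text{in }\mathbb T,\qquad k\ge0.\tag{3}$$
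Put $\omega_k=e^{\mathrm ia_k}$. Equation (3) and the difference of two consecutive instances give
$$\omega_{k+1}\omega_{k-1}\bar\omega_k^{M-1}=e^{\mathrm i\gamma},\qquad\omega_{k+2}=\omega_{k-1}(\omega_{k+1}\bar\omega_k)^M.\tag{4}$$

Divide time into *slots* of a common length in $[\Delta_0,\Delta_0+1]$ that is a multiple of $h$. Each slow gate takes one slot.

Let $w$ be a data letter of unit modulus, or a product of two. The *ladder on $w$* performs the slow gates $S_0\mathrel{+}=w$ and $S_1\mathrel{+}=w$, followed by
$$S_{j+1}\mathrel{+}=S_jS_{j-1},\qquad S_{j-1}\mathrel{-}=S_{j+1}\bar S_j,\qquad j=1,\dots,r-1.$$
Each pair writes $w^{F_{j+1}}$ and erases $w^{F_{j-1}}$, so that finally $S_r=w^F$. The ladder waits for one slot, its *peak*, and then undoes its gates in reverse order.

Cycle $k\ge0$ starts with $R_j=\omega_j$ for $j=k-1,k,k+1$, and all other registers empty. It has four steps.

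1. Run the ladder on $R_{k+1}\bar R_k$. At the peak, perform $R_{k+2}\mathrel{+}=2^{-\ell}R_{k-1}S_r^N$.
2. Double $R_{k+2}$ a total of $\ell$ times.
3. Halve $R_{k-1}$ a total of $\ell$ times.
4. Run the same ladder. At the peak, perform $R_{k-1}\mathrel{-}=2^{-\ell}R_{k+2}\bar S_r^N$.

By (4), step 2 ends with $R_{k+2}=\omega_{k+2}$, and step 4 empties $R_{k-1}$. So cycle $k+1$ can start.

Meanwhile, in every sampling interval, perform
$$Y\mathrel{-}=\tfrac12h\delta\,(I+\bar I),\qquad I=R_{j+1}R_{j-1}\bar R_j^{M-1},\tag{5}$$
with $j=k$ during steps 1–2 and $j=k+1$ during steps 3–4. The registers read in (5) are constant at those times, and $I=e^{\mathrm i\gamma}$. We take
$$\theta=\delta\cos\gamma.$$
Then (5) cancels the force, and $Y=0$ at every sampling time.

The two monomials in (5) occupy the first two thirds of each sampling interval. Each peak operation occupies the last third of one interval. Lemma 2(a), with $\tau=h/3$, permits
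$$\ell=\lceil CN\log(N/h)\rceil,\qquad\log(1/\delta)=CM\log(M/h).\tag{6}$$

Fast gates use only entries of $A$ in a row or column of a work register or the fast multiplier. Slow gates use none of these, so the combined $A$ is admissible. It has a period of four cycles and does not depend on $\gamma$ or the angles. All registers keep modulus at most one, including $|Y|\le2h\delta$.

### 4.3 What the sensor sees

**Lemma 3.** At a sampling time $t_i$ in cycle $k$, each register equals $\alpha e^{\mathrm i\langle\mu,a\rangle}$. Here $\alpha\in[-1,1]$, and $\mu$ is an integer vector supported on $\{k-1,\dots,k+2\}$. Neither depends on $a$ or $\gamma$.

Let $\Omega_i$ be the largest $\|\mu\|_1$ at time $t_i$. Steps 2–3 contain at most $C\ell/h$ samples, with $\Omega_i=1$. The ladders contain at most $CF/h$ samples, with $\Omega_i\le2F$. Moreover,
$$\sum_{i\text{ in one cycle}}\Omega_i\le C(\ell+F)/h.$$

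*Proof.* At sampling times, $Y$, the work registers and the fast multiplier are empty. Each data register holds a real multiple of one $\omega_j$. Each slow additive gate fills an empty register or erases one exactly, so Lemma 1 gives the stated form for the others. For each $j\ge1$, a ladder spends at most five slots with top exponent $F_j$, and $\Omega_i\le2F_j$ there. Finally, $\sum_{j\le r}F_j\le3F$. ∎

**Why the recurrence?** Any quantity that is stored forever can be learned by averaging. Recurrence (3) keeps transferring $\gamma$ to new angles, and every relation among the angles that reveals $\gamma$ has degree at least $M-3$ (Lemma 4). Step 4 erases each old angle exactly, so it is sampled only finitely often.

**Why fast gates?** If the intermediate powers $S_r^2,\dots,S_r^N$ were sampled, they would supply relations of lower degree. They must therefore be computed and erased between samples. A smooth input can do this only at a tiny amplitude, which is why steps 2–3 are needed.

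**Why the ladder?** Without it, a write of degree $M$ needs at least of order $M$ doublings. The new angle is then sampled at least of order $M/h$ times, enough to expose a relation of degree $M$. The ladder multiplies the degree by $F$, adds only $O(F/h)$ to the exposure, and leaves $\ell$ unchanged. With $F\approx\ell$ and $N$ a large multiple of $1/h$, the degree $NF$ exceeds the exposure.

**Remark 1 (exact data suffice).** No gate reads $Y$. Thus $Y(t_{i+1})-Y(t_i)$ equals $h\theta$ plus a known function of the other coordinates at $t_i$. Two exact samples determine $\theta$ on every trajectory.

**Remark 2 (the model of Kuang and Lin).** Their model has no known drift. To put (2) in that form, let $f=A(t)\xi+Q(\xi)$, cut off smoothly outside the cube. Set $y=\xi+G(t)$, where $G_l=C\sin(lt)/l$, and use the features $1$ and $f_l(t,y-G)+\dot G_l$. For large $C$ the cosines dominate $f$, so the whole dictionary is persistently exciting over long horizons. Their Assumptions 1–3 hold. The limit $h\to0$ in their Problem 1 therefore cannot be dropped.

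**Remark 3 (analytic features need no fast input).** Suppose we require only that $|f_l|_\rho$ be bounded for a fixed $\rho\ge1$, with no limit on the degree. Put the peak monomials directly into $f$, spread smoothly over the peak slots. Replace (5) by $\dot Y=\theta-\delta\operatorname{Re}I$, passing smoothly from $j=k$ to $j=k+1$ in an idle slot after step 2. The choices $2^{-\ell}\asymp(2\rho)^{-N-1}$ and $\delta=(2\rho)^{-M-1}$ keep the norm bounded. Lemma 3 then holds at all times. Appendix B gives unidentifiability with $\delta\ge e^{-C/h^2}$ for every deterministic sampling schedule with gaps at least $h$.

## 5. Design of the estimator

The estimator evaluates a power series by Horner's rule, using a fresh sample for each multiplication. Write
$$g=g(0)+\sum_lx_l\,g^{[l]},$$
where $x_lg^{[l]}$ collects the monomials whose first variable is the $l$th coordinate. Let $\Psi^\vartheta_{t\to t'}$ be the flow of (1) with a candidate parameter $\vartheta$, expanded as a power series at the origin.

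Fix a small constant $\tau_0$, and set $m=\lfloor\tau_0/h\rfloor$. Define
$$g_0=g,\qquad g_{j+1}=\sum_lz_{i+j,l}\;g_j^{[l]}\circ\Psi^\vartheta_{t_{i+j+1}\to t_{i+j}},\qquad\mathcal H_ig=\sum_{j<m}g_j(0).\tag{7}$$
Apply $\mathcal H_i$ coordinatewise to an instrument times a residual:
$$G_i(x)=\phi(t_i,x)^\top\big(\Psi^\vartheta_{t_i\to t_{i-m}}(x)-z_{i-m}\big),\qquad\mathcal S(\vartheta)=\frac1n\sum_{m<i\le n-m}\mathcal H_iG_i.$$
Put $\eta=n^{-1/2}+2^{-m}$, or $\eta=n^{-1/2}$ if $D=1$. The estimator $\hat\theta$ minimizes $\|\mathcal S\|$ over a maximal $\eta$-separated subset of $\{\|\vartheta\|\le B\}$.

**Theorem 3.** Let $p\ge1$. There are $\tau_0,h_0,c,C$, depending on $p,D,B,\kappa,d_\theta$ but not on $d$, such that under Assumptions 1–3 and for $h\le h_0$,
$$\|\hat\theta-\theta\|_{L^p}\le C\big(n^{-1/2}+e^{-c/h}\big).$$
The second term is absent if $D=1$. If the noise is $\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma$ known, a modified estimator has error at most $C\exp(-c\log n/\log\log n)$ for large $n$.

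**Why the flow?** A product of distinct samples is unbiased for the product of their means, but those means belong to different times. Recursion (7) uses the model to move the unfinished part of the polynomial to the next sampling time. At the true parameter this transport is exact, so there is no smoothing bias.

**Why $m$?** Each step halves the remainder and loses $O(h)$ of its radius of convergence. This allows a number of steps of order $1/h$. The next theorem shows that the resulting exponent is nearly optimal.

Let $\mathcal M_p(n,h)$ be the minimax $L^p$ error under Assumptions 1–3, maximized over the known triple $(d,f,\phi)$.

**Theorem 4.** Let $d_\theta=1$, $D\ge2$, $B\ge80$ and $\kappa\le1$. For $h\le h_0$ and $nh\ge1$,
$$c\big(n^{-1/2}+e^{-Ch^{-1}\log(1/h)}\big)\le\mathcal M_p(n,h)\le C\big(n^{-1/2}+e^{-c/h}\big).$$
The lower bound uses dimension $d=O(h^{-1}\log(1/h))$. In particular, $\mathcal M_p\asymp n^{-1/2}$ if $1/h\ge C\log n$, whereas $\sqrt n\,\mathcal M_p\to\infty$ if $1/h\le c\log n/\log\log n$.

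## 6. Novelty

To our knowledge, Theorem 1 is the first example of a persistently excited, fully measured polynomial system whose parameter is lost to white noise at arbitrarily high fixed sampling rates. The main new device is the ladder, which separates the degree of a hidden relation from the cost of writing it. The other is the transport of Horner's rule along the flow.

Several tools are borrowed. Erasure by running a computation backwards is due to Bennett (1973), and the three-register product in Lemma 2(a) to Ben-Or and Cleve (1992). Lemma 4 is the classical Fourier calculation for a toral automorphism. Lower bounds from priors with matching moments appear in Lepski et al. (1999). Products of independent estimates are used by Koltchinskii and Li (2023) and Kuang and Lin (2025b). The Gaussian correction in Theorem 3 is that of Stefanski (1989).

## 7. Significance

Under Assumptions 1–3, at a small fixed sampling period, affine systems are identifiable at the root-$n$ rate, while quadratic systems need not be identifiable at all. Knowing the noise covariance does not repair this. A fully known Gaussian noise law restores consistency, but not a polynomial rate. A general guarantee for polynomial dictionaries must therefore refine the sampling or assume more. Theorem 3 shows that logarithmic refinement is enough.

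These are worst-case results, and the unidentified interval is very small. They leave open autonomous polynomial systems and inputs held constant between samples. In a fixed large dimension, the worst-case irreducible error lies between $\exp(-Ch^{-2}\log^2(1/h))$ and $C\exp(-c/h)$, and we do not determine the exponent. We make no claim about the computational cost of the estimator.

## Appendix A. Construction of the gates

**Proof of Lemma 1.** Let $\psi\ge0$ be smooth, supported in $(0,1)$, with integral one. Put $\psi_\Delta(t)=\psi(t/\Delta)/\Delta$. The first two gates are realized by
$$\dot W=\pm(\log2)\psi_\Delta W\qquad\text{and}\qquad\dot W=b\psi_\Delta\zeta.$$
Conjugation is real-linear, so these are terms of $A\xi$.

For the product gate, split the interval into thirds. Let $\beta(t)$ be the nonnegative multiple of $\psi(3t/\Delta)$ with $\int\beta^2=|b|^{1/2}$.

1. Set $\dot P=\dot\beta\zeta$ and $\dot P'=\dot\beta\zeta'$. Then $P=\beta\zeta$ and $P'=\beta\zeta'$ return to zero, leaving $Z=|b|^{1/2}\zeta\zeta'$.
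2. Add $\operatorname{sgn}(b)|b|^{1/2}Z$ to $W$ as in the linear gate.
3. Repeat the first third with $-\zeta'$ in place of $\zeta'$. This empties $Z$.

For additive gates, the $j$th derivative of every coefficient is at most $C_j|b|^{1/4}(\Delta^{-1}+\Delta^{-3/2})\Delta^{-j}$. For doubling and halving, the same holds with $b=1$. Also $\beta\le C|b|^{1/4}\Delta^{-1/2}$. Taking $\Delta_0$ and $C_0$ large makes these bounds at most one for $j\le s+1$. ∎

**Proof of Lemma 2.** (a) Write $[i,j;g]$ for $V_i\mathrel{+}=gV_j$. If $i,j,l$ are distinct, performing
$$[i,l;-g],\quad[l,j;g'],\quad[i,l;g],\quad[l,j;-g']$$
in this order has the net effect $[i,j;gg']$.

Let $\Pi=\zeta_1\cdots\zeta_\nu$ and $b=|\lambda|^{1/(\nu+1)}$. Splitting products in half recursively realizes $[2,1;\pm b^{\nu-1}\zeta_2\cdots\zeta_\nu]$ with at most $4\nu^2$ gates of strength $\pm b$. Now perform
$$V_1\mathrel{+}=b\zeta_1,\qquad[2,1;b^{\nu-1}\zeta_2\cdots\zeta_\nu],\qquad W\mathrel{+}=\operatorname{sgn}(\lambda)\,bV_2,$$
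and undo the first two operations in reverse order. This adds $\lambda\Pi$ to $W$ and never reads $W$.

There are at most $9\nu^2$ gates. Give each the duration $\Delta=\tau/(9\nu^2)\ge(\tau/\nu)^6$. For large $C$, the hypothesis gives $b\le\Delta^{C_0}$. While all moduli are at most one, each gate changes a register by at most $b$. Since $9\nu^2b\le1/2$, the borrowed registers stay in the unit disc.

(b) Put $\nu_1=\lceil\log\log\nu\rceil$ and $\nu_2=\lceil\log\nu\rceil$. Write $\nu=\nu_1\nu_2\nu_3+\nu_0$ with $0\le\nu_0<\nu_1\nu_2$. Apply (a) on five equal subintervals to perform
$$U_1\mathrel{+}=\lambda_1\zeta^{\nu_1},\qquad U_2\mathrel{+}=\lambda_2U_1^{\nu_2},\qquad W\mathrel{+}=\lambda_3\zeta_1\zeta_2\zeta^{\nu_0}U_2^{\nu_3},$$
and then erase $U_2$ and $U_1$. Omit $\zeta_2$ if it is absent from $\Pi$. The result is $W\mathrel{+}=\lambda_3(\lambda_2\lambda_1^{\nu_2})^{\nu_3}\Pi$. With the largest amplitudes allowed by (a), minus the logarithm of this coefficient is at most
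$$C\big[(\nu_0+\nu_3+2)\log\nu+\nu_3\nu_2\log\nu_2+\nu_3\nu_2\nu_1\log\nu_1\big]\le C\nu\log^{(3)}\nu.$$
Smaller coefficients of either sign are obtained by changing $\lambda_3$. ∎

## Appendix B. Proof of Theorem 1

By Lemma 3, the first $n$ samples involve only $a=(a_{-1},\dots,a_K)$, where $K=n+2$. The formulas of that lemma define $\xi_i(a)$ for every $a\in\mathbb T^{K+2}$. They give the true sampled state whenever (3) holds.

Take $(a_{-1},a_0)$ uniform on $\mathbb T^2$ and generate the other angles by (3). This specifies the random initial state. Call the resulting law of $a$ $\pi_\gamma$.

**Lemma 4.** For an integer vector $v$ supported on $\{0,\dots,K-1\}$, put $c(v)_k=v_{k-1}-(M-1)v_k+v_{k+1}$. For smooth $\mathcal L$ on $\mathbb T^{K+2}$, with Fourier coefficients $\widehat{\mathcal L}$,
$$\int\mathcal L\,d\pi_\gamma=\sum_ve^{\mathrm i\gamma\sum_kv_k}\,\widehat{\mathcal L}(c(v)).\tag{8}$$
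Moreover,
$$\|c(v)\|_\infty\ge(M-3)\|v\|_\infty,\qquad\sum_k\operatorname{sgn}(v_k)\,c(v)_k\le-(M-3)\|v\|_1.\tag{9}$$

*Proof.* Eliminating coordinates from the top down, write any integer vector uniquely as $c(v)+c'$, with $c'$ supported on $\{-1,0\}$. By (3), its pairing with $a$ equals $\gamma\sum_kv_k+\langle c',a\rangle$. The corresponding character has mean zero unless $c'=0$. This proves (8).

For the first inequality in (9), look at an index maximizing $|v_k|$. The second follows by summing $\operatorname{sgn}(v_k)c(v)_k\le|v_{k-1}|-(M-1)|v_k|+|v_{k+1}|$. ∎

Fix a possible record $z_1,\dots,z_n$, and let $\mathcal L(a)$ be its probability given the states $\xi_i(a)$. The measurements of $A$ contribute a constant factor. Each coordinate of $\xi_i$ contributes a polynomial of degree at most $2J$ in that coordinate. Each angle appears in at most four cycles. By Lemma 3, $\mathcal L$ is therefore a trigonometric polynomial whose degree in each angle is at most
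$$C_1(\ell+F)/h,\qquad C_1=C_1(s,J).$$

Choose, in this order, $N=\lceil2C_1/h\rceil+4$, then $\ell\ge2$ by (6), and then a Fibonacci number $F\in[\ell,2\ell]$. The degree is at most
$$2C_1F/h\le(N-4)F<M-3.$$
By (9), only $v=0$ contributes to (8). The probability of the record is thus $\widehat{\mathcal L}(0)$, whatever $\gamma$ is. This holds for every $n$, so the law of the infinite record does not depend on $\gamma$.

These choices give $M\le Ch^{-2}\log(1/h)$, and (6) gives the bound on $\delta$. As $\gamma$ ranges over $[0,\pi]$, the parameter $\theta=\delta\cos\gamma$ covers $[-\delta,\delta]$.

Under the common law, one of the events $\{\hat\theta\le0\}$ and $\{\hat\theta\ge0\}$ has probability at least $1/2$. This gives the error bound, at $\theta=\delta$ or $\theta=-\delta$ respectively. Finally, an estimator consistent on every trajectory would, by dominated convergence, converge in probability to both $\delta$ and $-\delta$ under that law. ∎

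## Appendix C. Proof of Theorem 2

**An input for each $n$.** Use the same program, implemented with Lemma 2(b). For large $N$, this replaces (6) by
$$\ell=\lceil CN\log^{(3)}N\rceil,\qquad\log(1/\delta)=CM\log^{(3)}M.$$
Discard the measurements of $A$, which carry no information. Let $\mathcal L(z,a)$ be the Gaussian density of the remaining record, with means $\xi_i(a)$. It is entire and periodic in $a$.

Fix $v\ne0$ and $\eta>0$, and put $y_k=\eta\operatorname{sgn}(v_k)$. Shift the contour of the Fourier integral from $a$ to $a+\mathrm iy$. The modulus of a Gaussian density with complex mean $\xi$ has integral $\exp(\|\operatorname{Im}\xi\|^2/2\sigma^2)$. Hence
$$\int|\widehat{\mathcal L}(z,c(v))|\,dz\le e^{\langle c(v),y\rangle}\sup_a\exp\Big(\frac1{2\sigma^2}\sum_i\|\operatorname{Im}\xi_i(a+\mathrm iy)\|^2\Big).$$

Each coordinate of $\xi_i$ has the form $\alpha\cos\langle\mu,a\rangle$ or $\alpha\sin\langle\mu,a\rangle$. After the shift, its imaginary part is at most $e^{\eta\Omega_i}$ in modulus. It vanishes outside the at most $4\|v\|_1$ cycles that involve the support of $v$. Lemma 3 and (9) give
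$$\int|\widehat{\mathcal L}(z,c(v))|\,dz\le\exp\Big(-\|v\|_1\big[\eta(M-3)-C\ell e^{2\eta}-CFe^{4\eta F}\big]\Big).\tag{10}$$

Choose a Fibonacci number $F$ between $\sqrt{\log\log n}$ and twice that value. Put
$$\eta=\tfrac14\log F,\qquad N=\Big\lceil\frac{4\log n}{\eta F}\Big\rceil.$$
Then $\eta M\ge4\log n$, and
$$\ell e^{2\eta}\le CN\sqrt F\log^{(4)}n=o(M),\qquad Fe^{4\eta F}=F^{F+1}=o(\log n).$$
For large $n$, the right side of (10) is therefore at most $n^{-2\|v\|_1}$. By (8), the density of the record differs from $\widehat{\mathcal L}(z,0)$ in $L^1$ by at most
$$\sum_{v\ne0}n^{-2\|v\|_1}\le(1+3n^{-2})^{n+2}-1\longrightarrow0,$$
uniformly in $\gamma$.

So the laws for $\theta=\pm\delta$ are eventually within $1/3$ in total variation. Under one of them, any estimator errs by at least $\delta$ with probability at least $1/3$. Since $M\le C\log n/\log^{(3)}n$, we have $\log(1/\delta)\le C\log n\,\log^{(4)}n/\log^{(3)}n$.

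**One input for infinitely many $n$.** Suppose $A$ has been defined up to a slot boundary $T_0$ and vanishes near it. Extend it by doubling each of $R_{-1},R_0,R_1$ a total of $\ell_0$ times, ending at time $T_1$. Then run the program for a large $n$, up to the end of the cycle containing $t_n$.

Use the trajectories that pass through the program's starting states at time $T_1$. When $\theta=0$, zero is an equilibrium of the $\xi$ equation, and the solutions through these states have $\|\xi(T_0)\|_\infty\le2^{-\ell_0}$. By continuous dependence, they exist on $[0,T_0]$ and are uniformly as small as we wish there, if $\ell_0$ is large. A nonzero $\theta$ only adds $\theta(t-T_1)$ to $Y$. For $|\theta|=\delta$, this tends to zero on $[0,T_1]$ as $n\to\infty$.

Choose $\ell_0$ and then $n$ large. Replace the samples of $\xi$ on $[0,T_0]$, and those of $Y$ on $[T_0,T_1]$, by pure noise. This changes each law by at most $1/20$ in total variation. The remaining samples before $T_1$ have the form in Lemma 3, with $\Omega_i=1$. There are at most $\ell$ of them, so (10) still holds when they are counted in cycle 0. The two laws are again within $1/3$. Repeating the extension indefinitely defines the input. ∎

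## Appendix D. Proof of Theorem 3

Put $q=p+d_\theta+1$. Choose a constant $\Lambda\ge\max(1,4B)$ with $\|z_{i,l}\|_{L^q}\le\Lambda/2$ for all $i,l$. Put $L=(B+B^2)(3\Lambda)^D$, which bounds $|f_l+(\phi\vartheta)_l|_{3\Lambda}$ for $\|\vartheta\|\le B$.

Require $\tau_0\le\min(1/4,\Lambda/4L)$ and $h\le\tau_0/3$. Then $m\ge3$ and $\tau=mh\in[\tau_0/2,\tau_0]$. Write $\varrho=\|\vartheta-\theta\|$. State differences are measured in the maximum norm, so Assumption 1 makes every constant below independent of $d$.

**The flow.** If $\rho+L|t-t'|\le3\Lambda$, then
$$|g\circ\Psi^\vartheta_{t\to t'}|_\rho\le|g|_{\rho+L|t-t'|}.\tag{11}$$
To see this, solve (1) in the Banach algebra with norm $|\cdot|_\rho$, starting from the coordinate functions. Each component starts with norm $\rho$ and has speed at most $L$ while all norms are at most $3\Lambda$. Submultiplicativity gives (11).

**Lemma 5.** Put $\rho_j=2\Lambda-jLh$. For deterministic $g$ and $j\le m$,
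$$\big\||g_j|_{\rho_j}\big\|_{L^q}\le2^{-j}|g|_{2\Lambda},\qquad|\mathbb E\mathcal H_ig-g(x_i)|\le(Ch\varrho+2^{-m})|g|_{2\Lambda}.$$
The term $2^{-m}$ is absent if $D=1$ and $\deg g\le2$.

*Proof.* We have $\sum_l|g^{[l]}|_\rho\le|g|_\rho/\rho$ and $\rho_j\ge\Lambda$. The sample $z_{i+j}$ is independent of $g_j$. The first bound follows by induction from (11) and the conditional Minkowski inequality.

The mean $\bar g_j=\mathbb Eg_j$ obeys (7) with true states in place of samples. Put $H_j=\sum_lx_{i+j,l}\,\bar g_j^{[l]}$, so that $|H_j|_\Lambda\le2^{-j}|g|_{2\Lambda}$. Then
$$\bar g_j(x_{i+j})-\bar g_j(0)=H_j(x_{i+j}),\qquad\bar g_{j+1}(x_{i+j+1})=H_j(x'),$$
where $x'=\Psi^\vartheta_{t_{i+j+1}\to t_{i+j}}(x_{i+j+1})$.

Grönwall's inequality gives $\|x'-x_{i+j}\|_\infty\le Ch\varrho$. Both points lie in the cube of radius $\Lambda/2$, where $H_j$ has Lipschitz constant at most $|H_j|_\Lambda/\Lambda$. Summing over $j<m$ gives
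$$\big|g(x_i)-\mathbb E\mathcal H_ig-\bar g_m(x_{i+m})\big|\le Ch\varrho\,|g|_{2\Lambda}.$$
The remainder $\bar g_m(x_{i+m})$ is at most $2^{-m}|g|_{2\Lambda}$ in modulus. If $D=1$, the flow is affine and each step lowers the degree, so $g_3=0$. ∎

**The mean of $\mathcal S$.** Each coordinate of $G_i$ has $|\cdot|_{2\Lambda}$ norm bounded in $L^q$. It is affine in $z_{i-m}$, a sample that $\mathcal H_i$ does not use. With $\phi_i=\phi(t_i,x_i)$, Grönwall's inequality and Assumption 1 give
$$\Psi^\vartheta_{t_i\to t_{i-m}}(x_i)-x_{i-m}=\tau\phi_i(\theta-\vartheta)+O(\tau^2\varrho).$$
Since $T\ge1$, we also have $n^{-1}\sum_{m<i\le n-m}\phi_i^\top\phi_i=\Gamma+O(\tau)$. By Lemma 5,
$$\mathbb E\mathcal S(\vartheta)=\tau\Gamma(\theta-\vartheta)+O\big((\tau^2+h)\varrho+2^{-m}\big),$$
with constants independent of $\tau_0$, and without $2^{-m}$ if $D=1$. Choose $\tau_0$ small and then $h_0$ small. This yields
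$$c\varrho-C\eta\le\|\mathbb E\mathcal S(\vartheta)\|\le C\varrho+C\eta.\tag{12}$$

**The fluctuation of $\mathcal S$.** Replace $z_j$ by an independent copy. By Lemma 5, the change in $\mathcal H_iG_i$ has $L^q$ norm at most $C$ if $j=i-m$, and at most $C2^{-(j-i)}$ if $j\ge i$. Otherwise there is no change. So $\mathcal S$ changes by at most $C/n$ in $L^q$.

By Jensen's inequality, the Doob martingale differences $X_j$ of $\mathcal S$ satisfy the same bound. Burkholder's (1973) inequality, in the form $\|\sum X_j\|_{L^q}\le C(\sum\|X_j\|_{L^q}^2)^{1/2}$ for $q\ge2$, gives
$$\|\mathcal S(\vartheta)-\mathbb E\mathcal S(\vartheta)\|_{L^q}\le Cn^{-1/2}.\tag{13}$$

**The minimizer.** Let $\vartheta^*$ be a point of the net within $\eta$ of $\theta$. On the event $\hat\theta=\vartheta$, (12) gives
$$c\varrho\le C\eta+\|\mathcal S(\vartheta)-\mathbb E\mathcal S(\vartheta)\|+\|\mathcal S(\vartheta^*)\|.$$
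By (12) and (13), the right side has $L^q$ norm at most $C\eta$. Thus $\mathbb P(\hat\theta=\vartheta)\le(C\eta/\varrho)^q$. At most $C2^{jd_\theta}$ net points have $2^j\eta<\varrho\le2^{j+1}\eta$, so
$$\mathbb E\|\hat\theta-\theta\|^p\le\eta^p+C\eta^p\sum_{j\ge0}2^{j(d_\theta+p-q)}\le C\eta^p.$$

**Gaussian noise.** Replace $\mathcal H_ig$ by
$$\sum_{|\alpha|\le m'}g_\alpha\,\mathbb E_w(z_i+\mathrm i\sigma w)^\alpha,\qquad m'=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,$$
where $w$ is an independent standard normal vector. The coordinates of $\epsilon_i+\mathrm i\sigma w$ are independent and rotation invariant in $\mathbb C$, so each term has mean $g_\alpha x_i^\alpha$. The bias is at most $2^{-m'}|g|_{2\Lambda}$. By Hölder's inequality, the $L^q$ norm is at most $(C\sqrt{m'})^{m'}|g|_{2\Lambda}\le n^{1/4}|g|_{2\Lambda}$ for large $n$. Each sample enters at most two terms of $\mathcal S$. The preceding argument then applies with $\eta=n^{-1/4}+2^{-m'}$. ∎

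## Appendix E. Proof of Theorem 4

The upper bound is Theorem 3. The system $\dot x=-x+\theta$, $x(0)=\theta$, with standard normal noise is a Gaussian location model. It gives the lower bound $cn^{-1/2}$.

For the other term, take $s=J=1$. Begin cycle $k$ with an extra ladder on $w=R_k$. At its peak,
$$R_{k+1}R_{k-1}R_k\bar S_r^N=e^{\mathrm i\gamma}.$$
Use this monomial, of degree $N+3$, as $I$ in (5), and perform (5) only during this peak slot. Lemma 3 still holds with a larger constant. Choose $N,\ell,F$ as in Appendix B. Lemma 2(a) now permits
$$\log(1/\delta)=CN\log(N/h)\le Ch^{-1}\log(1/h).$$

A cycle has $m_0=O(\ell)$ slots. Take $m_0$ copies of all registers except $Y$, which they share. Advance the program of copy $j$ by $j$ slots, for $0\le j<m_0$. Give the copies independent angle sequences with the same $\gamma$.

In each slot, exactly one copy performs (5). So $Y=0$ at all sampling times when $\theta=\delta\cos\gamma$. The records of the copies are independent, and by Appendix B none of their laws depends on $\gamma$. The minimax error is therefore at least $\delta/2$.

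Finally, regard $A(t)$ as a known coefficient matrix instead of a state. The dimension is then $O(\ell)=O(h^{-1}\log(1/h))$. At any time, each row of $A$ and of $\dot A$ has at most 38 nonzero entries, each bounded by one, and $|Q_l|_1\le2$. Assumptions 1–3 hold with $D=2$, $B=80$ and $\kappa=1$. ∎
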